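# A Complete Parametrization of Fixed-Shape Invariants of Inspection Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traps, siphons and 1-balanced sets of a Petri net yield invariants that are cheap to compute and easy to read. Esparza, Raskin and Welzel turn a trap of one instance of a parameterized net into an infinite family of traps, and collect such families in a CEGAR loop. For inspection programs, whose agents scan each other non-atomically, their theorem applies only to traps of a special form. Their loop calls a first-order prover and need not terminate. We remove these limitations for inductive invariants of any fixed *shape*: conjunctions of a fixed number of linear constraints with nonnegative integer coefficients and fixed thresholds. We consider WS1S specifications in which all pointers are initially zero, and unsafety depends on the states of all agents and the pointer of one. For these specifications, finitely many families prove everything that all invariants of the given shapes prove, and the safety check is a WS1S sentence. The resulting loop always terminates, and it finds a proof whenever these invariants give one. The existence of such a proof remains decidable for nested read-only loops. It becomes undecidable if loops may write, or if pointers need not be nested.

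**Keywords:** parameterized systems, Petri nets, traps, inductive invariants, WS1S

## 1. Introduction

Many safety properties of a Petri net follow from a few linear invariants that can be read off its structure. For example, an initially marked trap is marked at every reachable marking. Suitable invariants can be found by counterexample-guided abstraction refinement (CEGAR) [7]. One looks for an unsafe marking that satisfies the invariants found so far, and then for a new invariant that excludes it.

A parameterized system has one instance for each number of agents. If the number of places per agent is fixed, then the statement that the structural invariants of all instances imply safety can be written in WS1S, and so it is decidable [3]. Esparza, Raskin and Welzel [8] obtain an explanation of the proof as well. Their *parametrization theorems* turn one trap into a finitely described infinite family, and their CEGAR loop collects such families.

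The most demanding class in [8] is that of *inspection programs*. An agent of such a program moves a pointer over all other agents and tests one of them per step, as in the classical mutual exclusion algorithms. The number of places per agent now grows with the instance. The method of [8] then has two limitations:

- Its theorem replicates only an agent in the middle of three consecutive agents that the trap treats alike, and whose pointers it ignores.
- Its safety check leaves WS1S. For a closely related model, checking a property relative to given families of traps is undecidable [9, Theorem 2].

We first show that the former limitation loses proofs. There is a program whose safety follows from its traps, but not from finitely many of the families of [8] (Proposition 3.3).

We then give a parametrization with neither limitation. It applies to inductive invariants of any fixed shape. These include traps, siphons, 1-balanced sets, and formulas with a fixed number of clauses. A family is described by a *seed*, an invariant of one instance in which certain agents may be cloned. Our main result is Theorem 6.1:

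> Fix an inspection program and finitely many shapes. Consider WS1S specifications whose initial pointers are zero, and whose unsafe configurations are described by the states of all agents and the pointer of one. A computable finite set of seeds proves every such specification that the inductive invariants of these shapes prove. Whether given seeds prove a specification is expressible in WS1S, and the CEGAR loop always terminates.

The proof has two main steps. First, every invariant can be strengthened, without changing its shape, so that moving a pointer backwards never violates it. Second, in a strengthened invariant all but boundedly many agents can be treated as clones of others.

Finally, we consider nested loops, which are listed as future work in [8]. If the loops only read, then the existence of a proof by invariants of given shapes is still decidable (Theorem 7.2), although we obtain no seeds in this case. Neither the nesting nor the read-only condition can be dropped (Theorem 7.3).

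**Related work.** The closest works are [8, 9]. We take from them the model, the outline of the loop, and the idea of stretching a trap by inserting agents. Counting similar agents up to a threshold appears in the treatment of crowds in [8].

Later work decides whether all inductive invariants with a bounded number of clauses prove a property [10, 13], and extends this to regular abstraction frameworks [5]. These results concern regular transition systems, where a configuration is a word over a fixed alphabet. They do not cover one pointer per agent.

Non-atomic checks are also handled by the symbolic over-approximation of [1] and by view abstraction [2]. These methods use other abstractions, and we do not compare their strength with ours. The encoding in Section 7.1 is inspired by the regularity of automata with nested pebbles [11].

## 2. Preliminaries

**WS1S.** Let $[n]=\{0,\dots,n-1\}$. WS1S is the logic of the natural numbers with order and quantification over finite sets. It is decidable, a model of a satisfiable formula can be computed, and it defines all regular languages [4]. A word of length $n$ over a fixed alphabet is encoded by a tuple of subsets of $[n]$, so we quantify freely over such words. The sum of the letters of a word over a fixed finite monoid is computed by a finite automaton, and so it is definable.

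**Petri nets.** A transition $t$ has a preset ${}^\bullet t$ and a postset $t^\bullet$, both sets of places. A set $T$ of places is

- a *trap* if ${}^\bullet t\cap T\neq\emptyset$ implies $t^\bullet\cap T\neq\emptyset$ for every $t$;
- a *siphon* if the converse implication holds for every $t$;
- *1-balanced* if $|{}^\bullet t\cap T|\le 1$ implies $|t^\bullet\cap T|=|{}^\bullet t\cap T|$ for every $t$.

Firing a transition preserves, respectively, the constraints $M(T)\ge1$, $M(T)<1$ and $M(T)<2$ on a marking $M$.

## 3. Inspection programs

We describe the programs of [8, Section 8.2] by their configurations. A state stands for a control location together with the values of the agent's variables.

**Definition 3.1.** An *inspection program* consists of

- a finite set $Q$ of states, with a subset $Q_\circ$ of $\ell$ *looping* states;
- a relation $\Delta\subseteq (Q\setminus Q_\circ)\times Q$;
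- for each $q\in Q_\circ$, sets $\mathit{Pass}(q),\mathit{Fail}(q)\subseteq Q$ and states $\mathit{succ}(q),\mathit{fail}(q)\in Q$.

In the instance of size $n\ge 1$, a *local configuration* is a pair $(q,j)\in Q\times[n]$ with $j=0$ unless $q\in Q_\circ$. We call $j$ the *pointer*. For looping $q$, let $\mathit{next}(q,j)=(q,j+1)$ if $j<n-1$, and $\mathit{next}(q,n-1)=(\mathit{succ}(q),0)$. Agent $i\in[n]$ has the following *moves*, where $q$ is looping in the last three.

| Kind | Effect | Condition |
|---|---|---|
| local | $(q,0)\to(q',0)$ for $(q,q')\in\Delta$ | none |
| skip | $(q,i)\to \mathit{next}(q,i)$ | none |
| pass at $j\ne i$ | $(q,j)\to \mathit{next}(q,j)$ | the state of agent $j$ is in $\mathit{Pass}(q)$ |
| fail at $j\ne i$ | $(q,j)\to(\mathit{fail}(q),0)$ | the state of agent $j$ is in $\mathit{Fail}(q)$ |

A *configuration* $C$ assigns a local configuration $C_i$ to each agent. A *step* $C\to C'$ executes one move whose condition holds. We identify a word of $Q^n$ with the configuration that has these states and all pointers zero.

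A *specification* consists of WS1S formulas $\mathit{Init}(n,u)$ and $\mathit{Bad}(n,w,i,j)$, where $u,w\in Q^n$. The initial configurations are the words satisfying $\mathit{Init}$. A configuration with states $w$ is *unsafe* if $\mathit{Bad}(n,w,i,j)$ holds for some agent $i$ and its pointer $j$. We assume that $\mathit{Bad}$ holds only if $i<n$ and $(w_i,j)$ is a local configuration.

This covers all WS1S properties of the states, such as mutual exclusion. It also covers the inductiveness checks for such properties used in [8, 9]. For these, $\mathit{Bad}$ says that $w$ has the property and that an enabled move of agent $i$ from $(w_i,j)$ destroys it.

**The Petri net of an instance.** In [8], agent $i$ owns a place $p(i)$ for every control location and variable value $p$. For each loop $r$ it also owns places $\mathit{ptr}_r(i,j)$ with $j\in[n]\cup\{\bot\}$, where $\bot$ means that the agent is outside this loop. Our configurations correspond to the markings called *viable* in [8]. Transitions implement the moves. They test a place of the inspected agent by having it in both preset and postset.

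Agent $i$ is a *looping index* of a trap if the trap contains some $\mathit{ptr}_r(i,j)$. *Column* $j$ of a trap records which places $p(j)$ and $\mathit{ptr}_r(i,j)$ it contains. The parametrization theorem of [8, Section 8.3] assumes that three consecutive columns are equal and that none of their agents is a looping index. It concludes that repeating the middle column gives traps of larger instances. All traps of such a family have the same number of looping indices.

**Example 3.2.** Each agent has a flag with values *off* and *on*. It starts at location *idle* with its flag off.

- From *idle* it may enter the loop *scan*. The loop passes agents whose flag is off and fails at agents whose flag is on. Success leads to *done*, and failure to *idle*.
- From *idle* it may instead switch its flag on and move to *ready*.
- From *ready* it may enter the loop *watch*. The loop may pass any agent, and may fail at an agent in *idle*. Success leads to *ready*, and failure to *alarm*.

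A configuration is unsafe if every agent is in (*done*, *off*) or (*alarm*, *on*), and at least one is in the latter state. For an agent $x$, let
$$
\begin{aligned}
T_x={}&\{\mathit{off}(x),\mathit{scan}(x),\mathit{done}(x)\}\cup\{\mathit{idle}(y),\mathit{ready}(y),\mathit{watch}(y): y\in[n]\}\\
&\cup\{\mathit{ptr}_{\mathit{scan}}(y,j): y\ne x,\ 0\le j\le x\}.
\end{aligned}
$$
The only transitions whose postset misses $T_x$ are the skips and passes of *scan* by an agent $y\neq x$ at a position $j>x$. Their presets miss $T_x$ too, so $T_x$ is a trap. It is initially marked, and it is empty at every unsafe configuration with $x$ in *alarm*. So traps prove all instances safe.

**Proposition 3.3.** No finite set of traps and families from the theorem of [8] proves Example 3.2 safe, even together with the constraints of all siphons and 1-balanced sets.

*Proof.* Let $n\ge3$. Let $C$ have agent $0$ in (*alarm*, *on*) and all others in (*done*, *off*).

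Any two agents can reach their local configurations in $C$ together. Those different from $0$ scan first, and then agent $0$, if it is one of the two, raises the alarm on seeing a third agent. So $C$ satisfies every constraint $M(T)<1$ or $M(T)<2$ that holds at all reachable markings.

Now let $T$ be a trap that is empty at $C$, and suppose that some $y\ge1$ is not a looping index of $T$. The complement $S$ of $T$ contains all places marked at $C$, and $t^\bullet\subseteq S$ implies ${}^\bullet t\subseteq S$. We apply this implication repeatedly.

1. The last transition of a successful scan of $y$ gives $\mathit{scan}(y)\in S$.
2. Since $\mathit{ptr}_{\mathit{scan}}(y,0)\in S$, the transition entering this loop gives $\mathit{idle}(y)\in S$.
3. Agent $0$ can go from its initial state to *alarm* while testing only $\mathit{idle}(y)$. Following this path backwards gives $\mathit{idle}(0),\mathit{off}(0)\in S$.
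4. All places $\mathit{off}(h)$ are now in $S$. Following successful scans backwards gives $\mathit{idle}(h)\in S$ for all $h\geq 1$.

So $T$ is not initially marked. Hence an initially marked trap that excludes $C$ has at least $n-1$ looping indices. Finitely many families contain no such trap when $n$ is large. ∎

## 4. Checking safety properties

A *shape* is a tuple $\sigma=(\bowtie_1c_1,\dots,\bowtie_bc_b)$, where $b\geq1$, each $\bowtie_\nu$ is $\ge$ or $<$, and each $c_\nu$ is a positive integer. Let $s=c_1+\dots+c_b$. The set of *weights* is $K=\prod_\nu\{0,\dots,c_\nu\}$, with addition truncated at $c_\nu$ in coordinate $\nu$. A weight $e$ is *good* if $e_\nu\bowtie_\nu c_\nu$ for every $\nu$.

**Definition 4.1.** A *weighting* $W$ of size $n$ and shape $\sigma$ has a *row* $W_i$ for each $i\in[n]$, which maps local configurations to $K$. Let $W(C)=\sum_iW_i(C_i)$, and let $[\![W]\!]$ be the set of configurations $C$ for which $W(C)$ is good. We call $W$ *inductive* if $[\![W]\!]$ is closed under steps.

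Traps, siphons and 1-balanced sets give inductive weightings of shapes $(\ge1)$, $(<1)$ and $(<2)$. Here $W_i(x)$ is the truncated number of places of the set that agent $i$ marks in $x$. The shape $(\ge1,\dots,\ge1)$ describes the conjunctions of $b$ clauses over the literals "$C_i=x$".

We say that $W$ *separates* $u$ from $C$ if $u\in[\![W]\!]$ and $C\notin[\![W]\!]$. A set of inductive weightings *proves safety* if every initial configuration is separated from every unsafe configuration of the same size by some member of the set. This is the criterion of [8, Section 5].

### 4.1 Monotone weightings

The criterion quantifies over the pointers of all agents, which WS1S cannot do. We show that all pointers but one can be taken to be zero.

Write $e\sqsubseteq e'$ if $e_\nu\le e'_\nu$ in all $\ge$-coordinates and $e_\nu\ge e'_\nu$ in all $<$-coordinates. This order has meets $\sqcap$, and its chains have at most $s+1$ elements. Moreover,
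$$
e\sqsubseteq e'\ \text{ and }\ e+f\text{ good}\quad\Longrightarrow\quad e'+f\text{ good}.\tag{1}
$$
A weighting is *monotone* if $W_i(q,j)\sqsubseteq W_i(q,j')$ whenever $j'\le j$. Write $D\preceq C$ if $D$ has the same states as $C$ and no agent has a larger pointer in $D$ than in $C$. By (1), the set $[\![W]\!]$ of a monotone weighting is downward closed under $\preceq$.

For any $W$ we define a monotone weighting of the same shape by
$$
W^\downarrow_i(q,j)=W_i(q,0)\sqcap\dots\sqcap W_i(q,j).
$$

**Lemma 4.2.** We have $[\![W^\downarrow]\!]\subseteq[\![W]\!]$, and both sets contain the same words. If $W$ is inductive, then so is $W^\downarrow$.

*Proof.* For each coordinate, the least favourable value of $W(D)$ over all $D\preceq C$ is attained by choosing the least favourable pointer for each agent separately. Hence
$$
C\in[\![W^\downarrow]\!]\iff D\in[\![W]\!]\text{ for all }D\preceq C.\tag{2}
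$$
This gives the first two claims.

Let $W$ be inductive, let $C\in[\![W^\downarrow]\!]$, and let $C\to C'$ be a step of agent $i$. We show that every $D'\preceq C'$ lies in $[\![W]\!]$.

- Suppose $D'_i=C'_i$. Obtain $D$ from $D'$ by replacing its $i$-th component with $C_i$. Then $D\preceq C$, so $D\in[\![W]\!]$. Conditions depend only on states, so $D\to D'$. Hence $D'\in[\![W]\!]$.
- Otherwise $C'_i=(q,j)$ and $D'_i=(q,j')$ with $j'<j$. A move ending in a positive pointer is a skip or a pass, so $C_i=(q,j-1)$. Then $D'\preceq C$, and (2) applies. ∎

A *witness* is a configuration with states $w$ in which some agent $i$ has a pointer $j$ with $\mathit{Bad}(n,w,i,j)$, and all other pointers are zero. Every witness is unsafe, and every unsafe configuration is $\succeq$ a witness. Downward closure gives:

**Lemma 4.3.** A set of monotone inductive weightings proves safety iff its members separate every initial configuration from every witness of the same size.

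## 5. Parametrizing invariants of inspection programs

In this section we fix a shape, and all weightings are monotone.

### 5.1 Comparing instances

The *profile* of agent $i$ in $W$ is the set of all pairs $(q,W_i(q,j))$, where $(q,j)$ ranges over the local configurations. Intuitively, it tells the other agents which weights agent $i$ can contribute in each state.

For each $q$, the weights in a profile form a chain whose greatest element is $W_i(q,0)$. So the profile determines all weights at pointer zero. Since $|K|\le2^s$, there are at most $2^{s(s+1)|Q|}$ profiles.

The number of agents with a given profile matters only up to a threshold.

**Lemma 5.1.** Let $\emptyset\neq A\subseteq K$, and let $rA$ be the set of sums of $r$ elements of $A$, with repetitions allowed. Then $rA=sA$ for all $r\ge s$.

*Proof.* The partial sums of any sequence of weights increase strictly at most $s$ times. Let $r\ge s$.

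Among $r+1$ summands, one leaves the partial sum unchanged and can be deleted. So $(r+1)A\subseteq rA$.

Among $r$ summands, either one leaves the partial sum unchanged and can be repeated, or the total is $(c_1,\dots,c_b)$ and any summand can be repeated. So $rA\subseteq(r+1)A$. ∎

Two weightings $U$ and $V$, possibly of different sizes, are *similar* if each profile occurs either equally often in both, or at least $s+2$ times in both.

A move $x\to y$ of agent $i$ in the instance of $U$ is *neutral* if $U_i(x)=U_i(y)$. It is *covered* by a move $x'\to y'$ of agent $k$ in the instance of $V$ if

- $i$ and $k$ have the same profile;
- $U_i(x)\sqsubseteq V_k(x')$ and $U_i(y)=V_k(y')$; and
- either the move of $k$ has no condition, or both moves test agents with the same profile for membership in the same set of states.

**Lemma 5.2.** Let $U$ and $V$ be similar, and let $V$ be inductive. If every move of the instance of $U$ is neutral or covered, then $U$ is inductive.

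*Proof.* Neutral moves preserve the total weight. Let $C\in[\![U]\!]$, and let $C\to C'$ execute a covered move, with notation as above. Put $f=\sum_{h\ne i}U_h(C_h)$. We construct a configuration $D$ that enables the covering move and satisfies $D_k=x'$ and $\sum_{h\ne k}V_h(D_h)=f$.

Set aside $i$ and $k$. If the covering move tests an agent $k'$, let $j$ be the agent tested by $i$. Since $j$ and $k'$ have the same profile, we can choose $D_{k'}$ with the same state and weight as $C_j$. Then set aside $j$ and $k'$ as well.

Among the remaining agents, each profile occurs equally often on both sides, or at least $s$ times on both sides. Apply Lemma 5.1 to the set of weights in that profile. It shows that the remaining agents of this profile can contribute the same sum in $D$ as in $C$. This defines $D$.

The weight $U(C)=U_i(x)+f$ is good, so $V(D)=V_k(x')+f$ is good by (1). Since $V$ is inductive, $V_k(y')+f=U(C')$ is good. ∎

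### 5.2 Expanding a seed

**Definition 5.3.** A *seed* is a monotone inductive weighting $V$. Let $m$ be its size. An agent $k\in[m]$ is *clonable* if its profile occurs at least $s+2$ times in $V$ and $k$ is not its first occurrence.

Choose *landmarks* $0\le a_0<\dots<a_{m-1}=n-1$. For $j\in[n]$, let $\lceil j\rceil$ be the least $k$ with $a_k\ge j$. Choose $\tau\colon[n]\to[m]$ such that

- $\tau(a_k)=k$ for all $k$; and
- if $i$ is not a landmark, then $\tau(i)$ is clonable and $\tau(i)\le\lceil i\rceil$.

The weighting $U$ of size $n$ given by
$$
U_i(q,j)=V_{\tau(i)}(q,\lceil j\rceil)
$$
is an *expansion* of $V$.

Equivalently, $\tau$ is a word of the regular language $A_0^*\,0\,A_1^*\,1\cdots A_{m-1}^*\,(m-1)$, where $A_k$ is the set of clonable agents that are at most $k$. The expansions of $V$ form the parameterized invariant described by $V$.

**Theorem 5.4.** Every expansion of a seed is monotone and inductive.

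*Proof.* The map $\lceil\cdot\rceil$ is nondecreasing and onto. So $U$ is monotone, and agent $i$ has the profile of $\tau(i)$. Only profiles with at least $s+2$ occurrences are cloned, so $U$ and $V$ are similar. We check the hypothesis of Lemma 5.2 for a move of agent $i$. Let $k=\tau(i)$.

*Local moves.* These are covered by the same move of $k$.

*Skip or pass from $(q,j)$.* If $j$ is not a landmark, then $j<n-1$ and $\lceil j+1\rceil=\lceil j\rceil$, so the move is neutral. If $j=a_{k'}$, then
$$
U_i(q,j)=V_k(q,k')\quad\text{and}\quad U_i(\mathit{next}(q,j))=V_k(\mathit{next}(q,k')).
$$
If $k'=k$, the skip of $k$ covers the move. If $k'\ne k$, then $j\ne i$, so the move is a pass. The pass of $k$ at $k'$ covers it.

*Fail from $(q,j)$.* We need an agent $k'\ne k$ with $k'\le\lceil j\rceil$ and the same profile as $j$. If $\tau(j)\ne k$, take $k'=\tau(j)$. Otherwise $\tau$ maps the distinct agents $i$ and $j$ to $k$, so $k$ is clonable. Take for $k'$ the first agent with this profile; then $k'<k=\tau(j)\le\lceil j\rceil$. In both cases monotonicity gives
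$$
U_i(q,j)=V_k(q,\lceil j\rceil)\sqsubseteq V_k(q,k'),
$$
so the fail of $k$ at $k'$ covers the move. ∎

**Example 5.5.** The trap $T_0$ of Example 3.2 in the instance of size $4$ is a seed. Agents $1,2,3$ have the same profile, so $2$ and $3$ are clonable, although they are looping indices. The expansions are the traps $T_0$ of all instances of size at least $4$.

**Remark 5.6.** Let $W$ come from a trap that satisfies the hypothesis of [8] at columns $i-1,i,i+1$. These three agents have equal rows and $s=1$, so $i$ is clonable in $W^\downarrow$. Repeating column $i$ amounts to inserting clones directly before $i$. This operation commutes with $\downarrow$, because $\lceil\cdot\rceil$ maps $\{0,\dots,j\}$ onto $\{0,\dots,\lceil j\rceil\}$. So every invariant produced by the theorem of [8] is implied by an expansion of $W^\downarrow$ that contains the same initial configurations.

### 5.3 Extracting a seed

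The rows of an invariant may all be different, and their values may change at unboundedly many positions. We show that most agents can borrow the row of another agent. Let
$$
N_\sigma=\bigl((s+2)\,2^{s(s+1)|Q|}+2\bigr)(1+\ell s)^2 .
$$

**Theorem 5.7.** Given a monotone inductive weighting $W$ of size $n$ and an agent $i_0$, one can compute a seed $V$ of size at most $N_\sigma$ with an expansion $U$ of size $n$ such that

- $U_{i_0}=W_{i_0}$; and
- $U_i(q,0)=W_i(q,0)$ for all $i$ and $q$.

*Proof.* Call $j<n-1$ a *breakpoint* of agent $i$ if $W_i(q,j)\ne W_i(q,j+1)$ for some looping $q$. By monotonicity, each agent has at most $\ell s$ breakpoints. Define three sets of agents:

- $X_0$ consists of $i_0$, $n-1$, and the first $s+2$ agents of each profile (all of them if there are fewer).
- $X_1$ consists of $X_0$ and the breakpoints of its agents.
- $X_2$ consists of $X_1$ and the breakpoints of its agents.

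Take the elements $0=a_0<\dots<a_{m-1}=n-1$ of $X_2$ as landmarks. Then $m\le N_\sigma$. All breakpoints of an agent $d\in X_1$ are landmarks, so
$$
W_d(q,j)=W_d(q,a_{\lceil j\rceil})\qquad\text{for } d\in X_1.\tag{3}
$$

For $i\in X_1$, put $d(i)=i$. For $i\notin X_1$, let $d(i)$ be the *second* agent with the profile of $i$. This agent exists, belongs to $X_0$, and is smaller than $i$. Define
$$
V_k(q,k')=W_{d(a_k)}(q,a_{k'}).
$$
The weighting $V$ is monotone. By (3), agent $k$ has in $V$ the profile that $a_k$ has in $W$. Since $X_0\subseteq X_2$, the weightings $V$ and $W$ are similar.

We show that $V$ is inductive by applying Lemma 5.2, with covering moves taken from the instance of $W$. Consider a move of agent $k$, and let $d=d(a_k)$.

*Local moves.* These are covered by the same move of $d$.

*Skip or pass from $(q,k')$.* By (3) and $a_{m-1}=n-1$, the weights before and after the move are $W_d(q,a_{k'})$ and $W_d(\mathit{next}(q,a_{k'}))$.

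- If $a_{k'}=d$, the skip of $d$ covers the move.
- If $a_{k'}\ne d$ and $k'\ne k$, the move is a pass, and the pass of $d$ at $a_{k'}$ covers it.
- If $a_{k'}\ne d$ and $k'=k$, then $d(a_k)\ne a_k$. So $a_k\notin X_1$ and $d\in X_0$. Hence $a_k$ is neither $n-1$ nor a breakpoint of $d$, and the move is neutral.

*Fail from $(q,k')$.* Here $k'\ne k$.

- If $a_{k'}\ne d$, the fail of $d$ at $a_{k'}$ covers the move.
- If $a_{k'}=d$, then $d\ne a_k$, so $d$ is the second agent of its profile. Let $h<d$ be the first one. Then $V_k(q,k')=W_d(q,d)\sqsubseteq W_d(q,h)$, and $h$ has the same profile as $k'$. So the fail of $d$ at $h$ covers the move.

Thus $V$ is a seed. Put $\tau(a_k)=k$, and for $i\notin X_2$ define $\tau(i)$ by $a_{\tau(i)}=d(i)$. In the latter case $\tau(i)$ is the second of at least $s+2$ occurrences of its profile in $V$, so it is clonable. Also $\tau(i)\le\lceil i\rceil$, because $d(i)<i$.

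By (3), the resulting expansion satisfies $U_i=W_{d(i)}$ for all $i$. The first claim follows from $d(i_0)=i_0$. The second holds because $i$ and $d(i)$ have the same profile. ∎

## 6. A terminating CEGAR loop

Let $V$ be a seed of size $m$. An expansion of $V$ is determined by $m$ numbers and a word over the fixed alphabet $[m]$. So the conditions of Definition 5.3 form a WS1S formula $\mathit{Exp}_V(n,\vec a,\tau)$. For a finite set $\mathcal T$ of seeds, define
$$
\begin{aligned}
\mathit{Sep}_V(n,u,w,i,j):={}&\exists\vec a\,\exists\tau\colon \mathit{Exp}_V(n,\vec a,\tau)\ \wedge\ \textstyle\sum_hV_{\tau(h)}(u_h,0)\text{ is good}\\
&\wedge\ V_{\tau(i)}(w_i,\lceil j\rceil)+\textstyle\sum_{h\ne i}V_{\tau(h)}(w_h,0)\text{ is not good},\\[4pt]
\mathit{SafetyCheck}_{\mathcal T}:={}&\forall n,u,w,i,j\colon \mathit{Init}(n,u)\wedge \mathit{Bad}(n,w,i,j)\\
&\qquad\to\textstyle\bigvee_{V\in\mathcal T}\mathit{Sep}_V(n,u,w,i,j).
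\end{aligned}
$$
Both are WS1S formulas, since the sums are taken in a fixed finite monoid.

Given a finite set $\mathcal S$ of shapes, the loop starts with $\mathcal T=\emptyset$ and repeats three steps.

1. If $\mathit{SafetyCheck}_{\mathcal T}$ holds, return $\mathcal T$. Otherwise compute a counterexample $(n,u,w,i,j)$, and let $C$ be the witness given by $(w,i,j)$.
2. Search the finitely many weightings of size $n$ with shape in $\mathcal S$ for an inductive $W$ that separates $u$ from $C$. If there is none, return "no proof" together with $(u,C)$.
3. Apply Theorem 5.7 to $W^\downarrow$ and $i$, and add the resulting seed to $\mathcal T$.

**Theorem 6.1.** Fix an inspection program and a finite set $\mathcal S$ of shapes. Let $\mathcal B$ be the finite, computable set of all seeds of a shape $\sigma\in\mathcal S$ and size at most $N_\sigma$. For every specification $(\mathit{Init},\mathit{Bad})$ as in Section 3:

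1. The expansions of a finite set $\mathcal T$ of seeds prove safety iff the WS1S sentence $\mathit{SafetyCheck}_{\mathcal T}$ holds.
2. The inductive weightings with shape in $\mathcal S$, taken over all instances, prove safety iff the expansions of $\mathcal B$ do.
3. The loop terminates after at most $|\mathcal B|+1$ rounds. If the conditions of (2) hold, it returns seeds whose expansions prove safety. Otherwise it returns an initial and an unsafe configuration that no inductive weighting with shape in $\mathcal S$ separates.

*Proof.* (1) The formula $\mathit{Sep}_V$ says that some expansion of $V$ separates $u$ from the witness given by $(w,i,j)$. Apply Theorem 5.4 and Lemma 4.3.

(2) Expansions are inductive and have the shape of their seed, which gives one direction. For the other, let an inductive $W$ with shape in $\mathcal S$ separate $u$ from the witness $C$ given by $(w,i,j)$. By Lemma 4.2, $W^\downarrow$ is inductive and separates them too. Theorem 5.7 with $i_0=i$ yields a seed in $\mathcal B$ and an expansion $U$. All pointers in $u$ and $C$ are zero, except possibly that of agent $i$ in $C$. Hence $U(u)=W^\downarrow(u)$ and $U(C)=W^\downarrow(C)$, so $U$ separates $u$ from $C$. Apply Lemma 4.3.

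(3) By the argument for (2), the seed added in Step 3 belongs to $\mathcal B$ and has an expansion that refutes the current counterexample. No seed already in $\mathcal T$ has such an expansion. So every completed round adds a new element of $\mathcal B$. The answer of Step 1 is correct by (1), and that of Step 2 is correct because the search is exhaustive. ∎

**Corollary 6.2.** With $\mathcal S=\{(\ge1),(<1),(<2)\}$, the loop finds a proof of a specification whenever the traps, siphons and 1-balanced sets of all instances give one. In particular, it succeeds on Example 3.2.

**Remark 6.3.** Theorem 6.1 does not conflict with the undecidability result of [9]. That result concerns the consequences of arbitrary given families of traps. Our loop strengthens each invariant to a monotone one before using it, and so it never has to solve that problem.

## 7. Programs with nested loops

We now give each agent a stack of pointers and private control locations. We also add a shared memory and arbitrary WS1S guards.

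**Definition 7.1.** A *nested inspection program* consists of

- a finite set $\Gamma$ of memory values;
- a finite set $\mathit{Loc}$ of locations, each with a depth $\mathit{dep}(p)\in\{0,\dots,\delta\}$;
- an idempotent map $\mathit{pub}\colon \mathit{Loc}\to \mathit{Loc}$, whose values are the *public states*;
- finitely many rules $\langle p,p',\gamma\rangle$, where $|\mathit{dep}(p)-\mathit{dep}(p')|\le1$ and $\gamma$ is a WS1S formula.

A local configuration is a pair $x=(p,\alpha)$ with $\alpha\in[n]^{\mathit{dep}(p)}$. Its *entry* is the local configuration $\rho(x)=(\mathit{pub}(p),0\cdots0)$, and $x$ is *resting* if $x=\rho(x)$. A configuration $\langle z,C\rangle$ also has a memory word $z\in\Gamma^n$.

Let $w$ be the current word of public states. A rule lets agent $i$ move from $(p,\alpha)$ to $(p',\alpha')$, and change $z$ to $z'$, if $\gamma(n,w,z,z',i,\alpha,\alpha')$ holds. We require $\gamma$ to imply two conditions:

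- **Nesting.** The stacks $\alpha$ and $\alpha'$ are equal, or differ only in their last entry, or one extends the other by one entry.
- **Read-only loops.** If $(p',\alpha')$ is not resting, then $z'=z$ and $\mathit{pub}(p')=\mathit{pub}(p)$.

Inspection programs are a special case, with $\delta=1$, $|\Gamma|=1$ and $\mathit{pub}$ the identity. The model also allows loops in either direction, comparisons between pointers, and shared variables that hold the index of an agent. With one location of depth zero and the marking as memory, it contains the 1-bounded parameterized Petri nets of [8].

In a specification, $\mathit{Init}$ and $\mathit{Bad}$ now refer to the public states and the memory. All agents are initially resting. The formula $\mathit{Bad}$ may also refer to one agent and its local configuration. A weighting has additional maps $g_i\colon\Gamma\to K$, and the weight of $\langle z,C\rangle$ is $\sum_i(W_i(C_i)+g_i(z_i))$.

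### 7.1 Deciding the existence of a proof

A weighting is a relation of arity up to $\delta+1$, so WS1S cannot quantify over it. However, once the profiles are fixed, the rows can be chosen independently. We can therefore quantify over one row at a time, and within a row over one level of the stack at a time.

**Theorem 7.2.** Given a nested inspection program, a specification as above, and a finite set of shapes, one can construct a WS1S sentence that holds iff the inductive weightings of these shapes prove safety.

*Proof.* *Reduction to witnesses.* Write $\langle z,D\rangle\preceq\langle z,C\rangle$ if $D_h\in\{C_h,\rho(C_h)\}$ for all $h$. Put $W_i^\downarrow(x)=W_i(x)\sqcap W_i(\rho(x))$, leaving the maps $g_i$ unchanged. Equivalence (2) holds as before. So $[\![W^\downarrow]\!]$ is downward closed, is contained in $[\![W]\!]$, and contains the same initial configurations.

The proof of Lemma 4.2 also shows that $\downarrow$ preserves inductiveness. Consider a step $\langle z,C\rangle\to\langle z',C'\rangle$ of agent $i$, and let $\langle z',D'\rangle\preceq\langle z',C'\rangle$.

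- If $D'_i=C'_i$, the argument is unchanged, because guards see only the public states of other agents.
- Otherwise $C'_i$ is not resting. The read-only condition gives $z'=z$ and $D'_i=\rho(C'_i)=\rho(C_i)$. So $\langle z',D'\rangle\preceq\langle z,C\rangle$.

It therefore suffices to separate initial configurations from *witnesses*: unsafe configurations in which all agents, except possibly the one named by $\mathit{Bad}$, are resting. WS1S can quantify over both kinds of configuration. Fix a shape, an initial $\langle y,I\rangle$ and a witness $\langle y',C\rangle$. We express that some inductive weighting separates them.

*Separating the rows.* Quantify existentially over words $\pi,g,\beta,\beta'$ of length $n$, with letters $\pi_h\subseteq \mathit{Loc}\times K$, $g_h\in K^\Gamma$ and $\beta_h,\beta'_h\in K$. Require that $\sum_h(\beta_h+g_h(y_h))$ is good and that $\sum_h(\beta'_h+g_h(y'_h))$ is not.

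For a rule $r=\langle p,p',\gamma\rangle$ and weights $e,e'$, let $\mathit{Ok}_{r,e,e'}(i,\alpha,\alpha')$ be the following WS1S statement:

> For all words $w,z,z'$ and $f\in K^n$ such that $w_i=\mathit{pub}(p)$, $\gamma(n,w,z,z',i,\alpha,\alpha')$ holds, $f_i=0$, and $(w_h,f_h)\in\pi_h$ for all $h\ne i$: if $e+\sum_h(f_h+g_h(z_h))$ is good, then so is $e'+\sum_h(f_h+g_h(z'_h))$.

Call a row $R$ *admissible* for agent $i$ if

- (a) $(\mathit{pub}(p),R(p,\alpha))\in\pi_i$ for all $(p,\alpha)$;
- (b) $R(I_i)=\beta_i$ and $R(C_i)=\beta'_i$;
- (c) $\mathit{Ok}_{r,R(p,\alpha),R(p',\alpha')}(i,\alpha,\alpha')$ holds for all rules $r=\langle p,p',\gamma\rangle$ and all $\alpha,\alpha'$.

Suppose every agent has an admissible row. These rows, together with $g$, form a weighting. It is inductive by (a) and (c), and separating by (b).

Conversely, take an inductive separating weighting $W$ with its maps $g_h$. Let $\pi_h$ be the set of all pairs $(\mathit{pub}(p),W_h(p,\alpha))$, and define $\beta,\beta'$ by (b). Every choice of pairs $(w_h,f_h)\in\pi_h$ is realized by local configurations of the other agents. So (c) follows from inductiveness, and all rows are admissible.

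*Quantifying over one row.* View the stacks as the nodes of the tree $[n]^{\le\delta}$. A row is given by a labelling of this tree with elements of $\Lambda=K^{\mathit{Loc}}$: the value $R(p,\alpha)$ is the $p$-component of the label of $\alpha$. Conditions (a) and (b) concern single nodes. By nesting, (c) is vacuous unless its two nodes are equal, siblings, or parent and child.

Let $\mathit{Node}_\lambda(i,\alpha)$ express the conditions on the single node $\alpha$ with label $\lambda$. Let $\mathit{Edge}_{\lambda,\lambda'}(i,\alpha,\alpha')$ express (c), in both directions, for two nodes with labels $\lambda,\lambda'$. For stacks of length $\delta$ put $\mathit{Sub}^\delta_\lambda:=\mathit{Node}_\lambda$. For stacks of length $k<\delta$ put
$$
\begin{aligned}
\mathit{Sub}^k_\lambda(i,\alpha):={}&\mathit{Node}_\lambda(i,\alpha)\wedge\exists\mu\in\Lambda^n\ \forall j,j'<n\colon\ \mathit{Sub}^{k+1}_{\mu_j}(i,\alpha j)\\
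&\wedge \mathit{Edge}_{\lambda,\mu_j}(i,\alpha,\alpha j)\wedge \mathit{Edge}_{\mu_j,\mu_{j'}}(i,\alpha j,\alpha j').
\end{aligned}
$$
A subscript $\mu_j$ abbreviates a finite case distinction.

The subtrees at the children of $\alpha$ are linked to each other, and to $\alpha$, only through their roots. So, by downward induction on $k$, the formula $\mathit{Sub}^k_\lambda(i,\alpha)$ holds iff the subtree at $\alpha$ has a labelling with root label $\lambda$ that satisfies all conditions inside it. Hence every agent has an admissible row iff
$$
\forall i<n\colon\bigvee_{\lambda\in\Lambda}\mathit{Sub}^0_\lambda(i,\varepsilon).
$$
Take the disjunction over the shapes, and quantify universally over $n$, the initial configuration and the witness. ∎

### 7.2 Both conditions are needed

**Theorem 7.3.** If either the nesting condition or the read-only condition is removed from Definition 7.1, then it is undecidable whether the inductive weightings of shape $(\ge1)$ prove safety. This holds already for $\delta=2$ in the first case, and for $\delta=1$ and $|\Gamma|=1$ in the second.

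*Proof.* We reduce from Post's correspondence problem [12], using the encoding by barred letters of [6]. Let $(u_1,v_1),\dots,(u_k,v_k)$ be pairs of nonempty words over $A$. Let $\bar A$ be a disjoint copy of $A$, with $\bar{\bar a}=a$. The *kind* of a letter is barred or unbarred. Put
$$
L=(u_1\bar v_1+\dots+u_k\bar v_k)^+.
$$
Call a word *matched* if its barred subsequence is the barred copy of its unbarred subsequence. The instance has a solution iff $L$ contains a matched word.

For shape $(\ge1)$, the complements of the sets $[\![W]\!]$ are exactly the *boxes*: Cartesian products with one factor for each agent and each memory cell. The weighting is inductive iff its box is closed under predecessors. In both reductions, safety is provable iff there is no solution.

**Without nesting.** The memory initially holds a word of $L$ and never changes. Each agent moves one pointer over the unbarred letters and another over the barred letters. It enters a final public state *acc* iff the word is matched, and it ignores the other agents. A configuration is unsafe if some agent is in *acc*.

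If there is a solution, then an unsafe configuration is reachable. Otherwise, take an unsafe configuration with memory $z$ and agent $i$ in *acc*. The configurations with memory $z$ from which agent $i$ can reach *acc* form a box. This box is closed under predecessors and contains no initial configuration.

**Without the read-only condition.** All locations are public and have depth one. They are the letters of $A\cup\bar A$, locations $\mathit{go}_0,\dots,\mathit{go}_3$, and the nine *facts* in the table below. All agents start in $\mathit{go}_0$. A configuration is unsafe if its word of states lies in $L$.

One rule increments the pointer in $\mathit{go}_0$. All other rules leave the pointer $j$ of the moving agent $i$ unchanged:

- For $t\le2$, an agent may move from $\mathit{go}_t$ to $\mathit{go}_{t+1}$ if all other agents are in $\mathit{ok}_t$.
- It may move from $\mathit{go}_3$ to any letter if all other agents are in $\mathit{ok}_3$.
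- It may move from a fact to a letter $a$ under the following guard.

| Fact | Guard |
|---|---|
| $\mathit{ok}_0$ | $j\ne i$ and $w_j=\bar a$ |
| $\mathit{gt}$ | $w_h=\mathit{ok}_1$ for all $h>i$ |
| $\mathit{gt}'$ | $j\ne i$ and $w_j=\mathit{gt}$ |
| $\mathit{ok}_1$ | $j\ne i$ and $w_j=\mathit{gt}'$ |
| $\mathit{lt}$ | $w_h=\mathit{ok}_2$ for all $h<i$ |
| $\mathit{lt}'$ | $j\ne i$ and $w_j=\mathit{lt}$ |
| $\mathit{ok}_2$ | $j\ne i$ and $w_j=\mathit{lt}'$ |
| $\mathit{ord}$ | for all $h>i$, $w_h$ is $\mathit{ok}_3$ or a letter of the kind opposite to $a$ |
| $\mathit{ok}_3$ | $j\ne i$ and $w_j=\mathit{ord}$ |

Let $C$ be unsafe, with word $v\in L$ and pointers $\varphi\colon[n]\to[n]$. Note that $n\ge2$. The least predecessor-closed box $B$ containing $C$ is obtained by saturation, as in the classical computation of maximal traps. Start with $B_i=\{C_i\}$. Add $x$ to $B_i$ whenever agent $i$ can move from $x$ into $B_i$ while each other agent $h$ is in some element of $B_h$. The initial configuration can be separated from $C$ iff it is not in $B$.

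No rule leaves a letter, so $v_i$ is the only letter occurring in $B_i$. Every fact occurring in $B_i$ has pointer $\varphi(i)$. Say that agent $i$ *acquires* a fact when it is added to $B_i$. No rule enters a fact, so $(\mathit{go}_0,0)\in B_i$ iff all other agents acquire $\mathit{ok}_0,\dots,\mathit{ok}_3$. Since $n\geq2$, the initial configuration is in $B$ iff all agents acquire these four facts.

Suppose they do.

1. By $\mathit{ok}_0$, we have $v_{\varphi(i)}=\overline{v_i}$ for all $i$.
2. Agent $i$ acquires $\mathit{ok}_1$ only after $\varphi(\varphi(i))$ acquires $\mathit{gt}$, and so only after all $h>\varphi(\varphi(i))$ acquire $\mathit{ok}_1$. Thus $i\le\varphi(\varphi(i))$. Symmetrically, $\mathit{ok}_2$ gives $i\ge\varphi(\varphi(i))$. So $\varphi$ is an involution.
3. Suppose $i<h$ carry letters of the same kind and $\varphi(h)<\varphi(i)$. Then $h$ acquires $\mathit{ok}_3$ after $\varphi(h)$ acquires $\mathit{ord}$, and so after $\varphi(i)$ acquires $\mathit{ok}_3$. This happens after $i$ acquires $\mathit{ord}$, and so after $h$ acquires $\mathit{ok}_3$, a contradiction.

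Hence $\varphi$ gives an order-preserving bijection between the unbarred and the barred positions that respects letters. So $v$ is matched.

Conversely, let $v\in L$ be matched, and let $\varphi$ exchange the $t$-th unbarred and the $t$-th barred position for every $t$. All agents acquire $\mathit{ok}_0$ at once. They acquire $\mathit{ok}_1$ by downward induction on $i$: once all $h>i$ have it, $i$ acquires $\mathit{gt}$, then $\varphi(i)$ acquires $\mathit{gt}'$, and then $i$ acquires $\mathit{ok}_1$. The argument for $\mathit{ok}_2$ is symmetric. By downward induction on $t$, both agents of the $t$-th pair acquire $\mathit{ord}$ and then $\mathit{ok}_3$. So this unsafe configuration cannot be separated from the initial one. ∎

## 8. Conclusion

We have replaced the parametrization theorem of [8] for inspection programs by one that is complete for invariants of fixed shapes and the specifications of Section 3. Agents can be cloned even when the invariant mentions their pointers, and seeds of bounded size suffice. The CEGAR loop therefore terminates. It needs only a WS1S checker and a search in single instances. For nested read-only loops, the existence of a proof of given shapes is still decidable.

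Completeness is relative to the chosen shapes: the answer "no proof" does not mean that the program is unsafe.

**Future work.** We have not implemented the loop. The bound $N_\sigma$ is exponential in $|Q|$, and we do not know whether this is necessary. For nested loops, Theorem 7.2 decides whether a proof exists but does not return a readable set of families. We also leave open whether some shape suffices for Szymanski's algorithm, on which the method of [8] fails.
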